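\documentclass{article}
\usepackage[margin=1.05in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Ball}{\mathbb B}
\newcommand{\one}{\mathbf 1}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Hel}{\mathrm H}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal L}
\newcommand{\fP}{\mathfrak P}
\newcommand{\fK}{\mathfrak K}

\title{Rare Transitions in Schr\"odinger Bridge Time-Series Drift Estimation:\\
Minimax Exponents, Phase Transitions, and the Limits of Kernel Weights}
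\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mazhar and Pham showed that a Schr\"odinger bridge time-series drift can be estimated from $M$ i.i.d.\ pairs at the usual regression rate, when the interval length $\Delta$ and the distance $\eta$ to its endpoint are fixed. We determine how far this rate extends. We work in their $\beta$-H\"older class, with convex support, a strictly feasible marginal floor, and a sufficiently large H\"older radius. The loss is the squared drift error integrated along the bridge. Put $\sigma^{-2}=\eta^{-1}-\Delta^{-1}$. For all small $\sigma$ and all $M$, we find the minimax risk up to logarithmic factors.

When $\sigma^{-2}\sim\kappa\log M$, the minimax exponent passes continuously from $2\beta/(2\beta+d)$ at $\kappa=0$ to $\beta/(\beta+d)$ at an explicit $\kappa_*$. In dimension one it has a closed form with two phase transitions. Beyond $\kappa_*$ we find the risk up to constants. For every $0<\kappa<\kappa_*$, the single-bandwidth kernel estimator loses a power of $M$. So does every weighting of the data that depends only on the conditioning variables, even if an oracle chooses among $M^{o(1)}$ such weightings. We also show that the constant in the uniform risk bound of Mazhar and Pham must grow exponentially in $1/\eta$, for any estimator.
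\end{abstract}

\section{Introduction}

Schr\"odinger bridge time-series (SBTS) models generate a sequence by running, on each observation interval, a diffusion whose drift is a ratio of conditional expectations \cite{HHP}. Mazhar and Pham \cite{MP} analyzed the Nadaraya--Watson estimate of this ratio. They assume bounded support, $\beta$-H\"older regularity in the conditioning variable, and a floor for the marginal density of that variable. On an interval of length $\Delta$, stopped at distance $\eta$ from its endpoint, they obtain the rate $(\log M/M)^{\beta/(2\beta+d)}$ and prove that it is optimal up to the logarithm. Their constants depend on $\Delta$ and $\eta$.

A generator has to take $\eta$ small, and a fine observation grid makes $\Delta$ small. We ask how long the rate survives. The answer turns on a particular feature of the model of \cite{MP}: the transition density has no floor. None is needed at fixed $(\Delta,\eta)$, because the Gaussian weight keeps the denominator of the drift away from zero. We show that this protection wears off gradually, and that the minimax exponent changes as it does.

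\paragraph{Problem and scope.}
We keep the single-interval i.i.d.\ model and the class of \cite{MP}. Throughout, the support is convex, the marginal floor is strictly feasible, and the H\"older radius is large enough (Assumption~\ref{ass:comp}). Our main loss is the squared drift error integrated along the true bridge, which is the quantity that Girsanov's theorem converts into relative entropy on path space. For this quadratic loss, the rate of \cite{MP} corresponds to the first of the exponents
\begin{equation}\label{eq:exponents}
\theta:=\frac{2\beta}{2\beta+d},\qquad \gamma:=\frac{\beta}{\beta+d}.
\end{equation}
The time parameters enter only through $\sigma^{-2}:=\eta^{-1}-\Delta^{-1}$, and we take $\sigma$ below a fixed constant.

\paragraph{Why this is nontrivial.}
Averaging along the bridge discounts the states that it seldom visits. Without a conditioning variable, this is enough to keep the dependence on $1/\sigma$ polynomial, however small the density may be \cite{ZYLL}. With a conditioning variable, smoothing creates a bias that does not shrink with the probability of a transition. The risk is then set by a competition between how seldom a state is visited and how strongly the drift there reacts to a rare transition. The best amount of smoothing differs from one state to another by powers of $M$.

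\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{Minimax risk.} We determine the risk up to logarithmic factors, jointly in $M$ and $\sigma$, for every $\beta>0$ and $d\ge1$. The estimator does not use $\beta$. When $\sigma^{-2}\ge\kappa\log M$ with $\kappa$ above an explicit $\kappa_*$, the risk is $\min\{1,(M\sigma^d)^{-\gamma}\}$ up to constants (Theorem~\ref{thm:main}).
\item \textbf{Phase transitions.} For $\sigma^{-2}\sim\kappa\log M$, every exponent between $\gamma$ and $\theta$ occurs. The exponent $\theta$ is attainable exactly when $\sigma^{-2}=o(\log M)$ (Corollary~\ref{cor:phase}).
\item \textbf{Suboptimality of kernel weights.} For $0<\kappa<\kappa_*$, weights that depend only on the conditioning variables give a strictly worse exponent, even after oracle selection among $M^{o(1)}$ candidates. This covers the adaptive single-bandwidth estimator of \cite{MP} (Theorem~\ref{thm:weights}).
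\item \textbf{Uniform risk.} For the risk used in \cite{MP}, with a query ball containing the support, the cost of approaching the endpoint is at least exponential in $1/\eta$ (Proposition~\ref{prop:uniform}).
\end{enumerate}

\section{Related Work}

The drift formula is due to Hamdouche, Henry-Labord\`ere and Pham \cite{HHP}, and the closest statistical work is \cite{MP}. Convergence of related kernel schemes is studied in \cite{Bocchi,SSS}. Our loss is also the integrated score-matching loss of a conditional diffusion model (Remark~\ref{rem:score}). In that literature, the near-optimal rates of \cite{TLY,FYWC,Zhu} assume that the conditional density is bounded below by a constant or by a multiple of a Gaussian, which excludes the laws that are hardest here. For unconditional scores, Dou, Kotekal, Xu and Zhou \cite{DKXZ} give sharp rates across noise levels under a density floor. Zhang, Yin, Liang and Liu \cite{ZYLL} obtain $M^{-1}\sigma^{-d}$, up to logarithms, without one. In the unconditional problem the exponent therefore does not change at $\sigma^{-2}\asymp\log M$.

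The exponents \eqref{eq:exponents} are familiar from density estimation. Birg\'e \cite{Birge} showed that Hellinger rates over smoothness classes deteriorate when densities may vanish. Patschkowski and Rohde \cite{PR} and Ray and Schmidt-Hieber \cite{RSH} found pointwise rates that depend on the height of the density and change form at height $M^{-\gamma}$. Our perturbations have the sizes suggested by those works. The large-deviation calculation is related to sparse mixture detection \cite{Ingster,DJ,CW}, where the most informative observations can also lie beyond the rare component. The aggregation step is the progressive mixture argument of Yang and Barron \cite{YB}, and the entropy identity for drifts goes back to F\"ollmer \cite{Follmer}.

\paragraph{Technical distinction from low-density estimation.}
We observe the transition itself but must estimate a Gaussian-smoothed version of its law. Adding noise to the data would waste information. We instead thin the sample separately for each state, which gives a family of low-density problems with floors fixed by the geometry of the support. Linear estimators are known to fail over classes of inhomogeneous smoothness \cite{DoJo}. Here the smoothness is homogeneous, and the failure comes from using one set of weights for both common and rare transitions.

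\section{Problem Setup and Estimator}\label{sec:setup}

Fix $[s,u]$ and $0<\eta<\Delta:=u-s$, and put $T:=u-\eta$. We observe i.i.d.\ copies $(X^m,Y^m)$, $m\le M$, of a pair $(X_s,X_u)$ with law $\nu$ and density $p$ on $B\times B$, where $B\subset\R^d$. Let $f$ be the density of $X_s$. The bridge joins $X_s$ to $X_u$ by a Brownian bridge. Given $X_s=\xi$, its drift is
\begin{equation}\label{eq:drift}
a^*(t,x;\xi)=\frac1{u-t}\left(\frac{\int yF(t,\xi,x,y)p(\xi,y)\,dy}{\int F(t,\xi,x,y)p(\xi,y)\,dy}-x\right),
\qquad F:=e^{-\frac{|y-x|^2}{2(u-t)}+\frac{|y-\xi|^2}{2\Delta}}.
\end{equation}
For a measurable drift $a$, define along an independent bridge
\[
\cL_\nu(a;\xi):=\frac12\,\E\Big[\int_s^{T}|a-a^*|^2(t,X_t;\xi)\,dt\,\Big|\,X_s=\xi\Big],
\qquad \cL_\nu(a):=\int_B\cL_\nu(a;\xi)f(\xi)\,d\xi .
\]
Let $\phi_\sigma$ be the $\mathcal N(0,\sigma^2I)$ density. The rescaled stopped state
\[
Z:=X_s+\frac{\Delta}{\Delta-\eta}(X_T-X_s)
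\]
equals $X_u$ plus independent $\mathcal N(0,\sigma^2I)$ noise. Its conditional density is
\[
q_\nu(z\mid\xi)=\frac1{f(\xi)}\int_B\phi_\sigma(z-y)p(\xi,y)\,dy .
\]

\paragraph{Design-weighted estimators.}
Let $\Gamma_1(\xi),\dots,\Gamma_M(\xi)$ be real weights that sum to one and are measurable functions of $(\xi,X^1,\dots,X^M)$. We call
\begin{equation}\label{eq:weighted}
\hat a_\Gamma(t,x;\xi):=\frac1{u-t}\left(\frac{\sum_m\Gamma_m(\xi)Y^mF(t,\xi,x,Y^m)}{\sum_m\Gamma_m(\xi)F(t,\xi,x,Y^m)}-x\right)
\end{equation}
a \emph{design-weighted estimator}, with value zero where the denominator vanishes. The estimator of \cite{MP} with $h_1=h_2=h$ has $\Gamma_m(\xi)\propto K_h(X^m-\xi)$; where these sum to zero, any weights may be assigned. Nearest-neighbor and local polynomial weights are further examples.

\paragraph{The thinning estimator.}
Put
\[
\delta(z):=\operatorname{dist}(z,B),\qquad \lambda(z):=e^{-\delta(z)^2/(2\sigma^2)},\qquad k_z(y):=\phi_\sigma(z-y)/\lambda(z).
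\]
For each $z\in\R^d$, retain $X^m$ with probability proportional to $k_z(Y^m)$. The retained points have intensity proportional to
\[
g_z(\xi):=\int_Bk_z(y)p(\xi,y)\,dy .
\]
We estimate $g_z$ by an aggregate $\hat g_z$, set $\hat q(z\mid\xi)\propto\lambda(z)\hat g_z(\xi)$, and use the F\"ollmer drift that gives $Z$ this density. Appendix~\ref{app:upper} contains the full definition.

\subsection{Assumptions}

Let $\ell_\beta$ be the largest integer strictly below $\beta$. As in \cite{MP}, $\|\cdot\|_{C^\beta}$ is the sum of the sup-norms of all derivatives of order at most $\ell_\beta$ and the $(\beta-\ell_\beta)$-H\"older seminorms of those of order $\ell_\beta$. We write $|A|$ for the volume of a set $A$.

\begin{assumption}[The class of \cite{MP}]\label{ass:pair}
For each $y\in B$, the function $p(\cdot,y)$ has an extension to a neighborhood of $B$ with $C^\beta$ norm at most $L$. Moreover $f\ge f_{\min}>0$ on $B$. We denote the class of such laws by $\fP$.
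\end{assumption}

\begin{assumption}[Compatibility]\label{ass:comp}
The set $B$ is compact and convex with nonempty interior, $f_{\min}<|B|^{-1}$, and $L\ge L_0$. The constant $L_0$, given in \eqref{eq:L0}, depends only on $\beta$ and $B$.
\end{assumption}

Our object is the minimax risk
\[
\fK_M(\sigma):=\inf_{\hat a}\sup_{\nu\in\fP}\E_\nu\cL_\nu(\hat a).
\]

\begin{remark}[Score matching]\label{rem:score}
Put $\varsigma^{-1}=(u-t)^{-1}-\Delta^{-1}$. An error in the posterior mean of $X_u$ is divided by $u-t$ in the drift, and by $\varsigma$ in the score at noise variance $\varsigma$. Since $dt/(u-t)^2=-d\varsigma/\varsigma^2$, the loss $\cL_\nu$ is half the conditional score-matching loss integrated over $\varsigma\ge\sigma^2$. In particular, $\fK_M$ depends on $(\Delta,\eta)$ only through $\sigma$.
\end{remark}

\paragraph{Geometric scale.}
Since $p\le L$, each conditional law occupies volume at least $v:=f_{\min}/L$. The set of this volume that is farthest from $z$ is
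\[
S_z:=\{y\in B:|y-z|>r(z)\},\qquad\text{where $r(z)$ is defined by }|S_z|=v .
\]
Write $D_B:=\operatorname{diam}B$, and set
\[
D:=\max_{z\in B}r(z),\qquad \kappa_*:=\frac{2\gamma}{D^2},\qquad
w(z):=e^{-(r(z)^2-\delta(z)^2)/(2\sigma^2)},\qquad n:=\max\{1,M\sigma^d\}.
\]
The effective diameter $D$ lies between $D_-:=D_B\big(1-(v/|B|)^{1/d}\big)$ and $D_B$. For $d=1$, we have $D=D_-=|B|-v$.

\section{Main Results}\label{sec:main}

Assumptions~\ref{ass:pair} and~\ref{ass:comp} are in force. The positive constants $c,C,\sigma_0$ depend only on $(\beta,L,f_{\min},B)$, and on $\kappa$ where it appears. They do not depend on $M$, $\Delta$ or $\eta$.

\subsection{Finite-sample minimax risk}

\begin{theorem}[Minimax path-space risk]\label{thm:main}
Let $\Lambda:=\min\{\sigma^{-2},\log(eM)\}$ and
\[
\Psi_M(\sigma):=\sup_{z\in\R^d}\lambda(z)\min\big\{n^{-\gamma},\,n^{-\theta}w(z)^{\theta-1}\big\}.
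\]
\begin{enumerate}
\item[(i)] For all $M\ge1$ and $\sigma\le\sigma_0$,
\[
c\Lambda^{-C}\Psi_M(\sigma)\le\fK_M(\sigma)\le C\Lambda^{C}\Psi_M(\sigma).
\]
\item[(ii)] Fix $\kappa>\kappa_*$. If $\sigma\le\sigma_0$ and $\sigma^{-2}\ge\kappa\log M$, then
\[
\fK_M(\sigma)\asymp\min\big\{1,(M\sigma^d)^{-\beta/(\beta+d)}\big\}.
\]
\end{enumerate}
The thinning estimator attains both upper bounds, and it uses neither $\beta$ nor $f_{\min}$.
\end{theorem}

\begin{remark}[Role of rare transitions]\label{rem:floor}
If in addition $p\ge p_{\min}>0$ on $B\times B$, the same estimator has risk at most $C(p_{\min})n^{-\theta}$ for all $\sigma\le\sigma_0$. Conversely, the lower bounds of Theorem~\ref{thm:main} hold even when $f$ is known. The change of exponent is thus caused by small transition densities.
\end{remark}

\subsection{The critical window}

For $\kappa\ge0$, put $\alpha(z):=\kappa\delta(z)^2/2$ and $\chi(z):=\kappa\big(r(z)^2-\delta(z)^2\big)/2$, and define
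\begin{equation}\label{eq:e}
e(\kappa):=\min_{z\in\R^d}\max\big\{\gamma+\alpha(z),\ \theta+\alpha(z)-(1-\theta)\chi(z)\big\}.
\end{equation}

\begin{corollary}[Phase transitions]\label{cor:phase}
If $M\to\infty$, $\sigma\le\sigma_0$ and $\sigma^{-2}/\log M\to\kappa\in[0,\infty)$, then
\[
\fK_M(\sigma)=M^{-e(\kappa)+o(1)} .
\]
The function $e$ is continuous, with $e(0)=\theta$, $\gamma<e<\theta$ on $(0,\kappa_*)$, and $e=\gamma$ on $[\kappa_*,\infty)$. Moreover $\mathsf E(\kappa D^2/2)\le e(\kappa)\le\mathsf E(\kappa D_-^2/2)$, where
\[
\mathsf E(x):=
\begin{cases}
\theta-(1-\theta)(2-\theta)x,&0\le x\le\gamma/(3-2\theta),\\[2pt]
(\gamma+x)^2/(4x),&\gamma/(3-2\theta)\le x\le\gamma,\\[2pt]
\gamma,&x\ge\gamma .
\end{cases}
\]
Thus $e(\kappa)=\mathsf E(\kappa D^2/2)$ when $d=1$. In every dimension, $e(\kappa)\to\mathsf E(\kappa D_B^2/2)$ as $L\to\infty$.
\end{corollary}

\begin{remark}[The three regimes]
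Take $d=1$ and $x=\kappa D^2/2$. In the hardest laws, the common transitions land at one end of $B$ and a rare transition lands at the other. In the first regime, the decisive value of $Z$ lies outside $B$, at distance $(1-\theta)D$ beyond the rare transition. In the second, the rare transition has the smallest probability that can be resolved, $M^{-\gamma+o(1)}$, and the decisive value moves toward $B$. In the third it has reached $B$.
\end{remark}

\begin{remark}[Short intervals]
The window is not confined to times near $u$. For $\Delta=1/N$ and $\eta=\Delta/2$ we have $\sigma^{-2}=N$. On an interval of length $1/N$, the exponent already changes over the first half of the interval once $N\asymp\log M$.
\end{remark}

\subsection{Suboptimality of kernel weights}

Define
\begin{equation}\label{eq:ew}
e_\Gamma(\kappa):=\min_{z\in\R^d}\max\big\{\gamma+(1-\gamma)\alpha(z),\ \theta+(1-\theta)\big(\alpha(z)-\chi(z)\big)\big\}.
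\end{equation}

\begin{theorem}[Design-weighted estimators]\label{thm:weights}
Let $M\to\infty$ and $\sigma^{-2}/\log M\to\kappa\in(0,\kappa_*)$. Let $\mathcal A_M$ be a deterministic list of $M^{o(1)}$ design-weighted estimators, to which the zero drift may be added. Then
\[
\sup_{\nu\in\fP}\E_\nu\Big[\min_{\hat a\in\mathcal A_M}\cL_\nu(\hat a)\Big]\ge M^{-e_\Gamma(\kappa)-o(1)},
\qquad\text{and}\qquad e_\Gamma(\kappa)<e(\kappa).
\]
\end{theorem}

The diagonal selector of \cite{MP} returns one of $O(\log M)$ kernel estimators or the zero drift. It therefore loses a power of $M$ throughout the window, whatever kernel and penalty are used. For example, if $d=\beta=1$ and $\kappa D^2/2=1/7$, then $\theta=42/63$, $e=38/63$ and $e_\Gamma=36/63$.

\subsection{Uniform risk}

The risk in \cite{MP} is $\mathcal R_\nu(\hat a):=\sup\E_\nu|\hat a(t,x;\xi)-a^*(t,x;\xi)|$. The supremum runs over $t\in[s,T]$, $|x|\le R$, and $\xi\in B$ with $\operatorname{dist}(\xi,\partial B)\ge\rho$.

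\begin{proposition}[Exponential cost of the endpoint]\label{prop:uniform}
Suppose that $B\subset\{|x|\le R\}$ and that $\rho$ is small enough in terms of $B$. For all $M\ge1$ and $\sigma\le\sigma_0$,
\[
\inf_{\hat a}\sup_{\nu\in\fP}\mathcal R_\nu(\hat a)\ge\frac c\eta\min\Big\{1,\ M^{-\frac\beta{2\beta+d}}\big(\sigma^{2d}e^{D^2/(2\sigma^2)}\big)^{\frac{\beta+d}{2\beta+d}}\Big\}.
\]
In particular, if $\sigma^{-2}\ge\kappa\log M$ with $\kappa>\kappa_*$, the minimax uniform risk is at least $c/\eta$. The zero estimator has uniform risk at most $2R/\eta$.
\end{proposition}

This is consistent with the theorems of \cite{MP}, whose factor $C/\eta$ allows $C$ to depend on $\eta$. It shows that no estimator can make that dependence polynomial.

\section{Discussion and Limitations}

We have not determined the logarithmic factors inside the critical window. The thinning estimator aggregates over large nets, and we make no claim about its computational cost. It is tuned to the stopping time and uses $L$ and $B$.

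Theorem~\ref{thm:weights} and Proposition~\ref{prop:uniform} are lower bounds only. The theorem does not cover the variant of \cite{MP} with $h_1\ne h_2$. Nor does it cover bandwidths that vary with $(t,x)$, or that are chosen separately at each $\xi$ using the responses. The upper bound suggests that dependence on the current state is the useful freedom to add to a practical kernel method.

\section{Conclusion}

In the H\"older model of Mazhar and Pham, under Assumption~\ref{ass:comp}, the regression exponent governs path-space drift estimation exactly as long as $\eta^{-1}-\Delta^{-1}=o(\log M)$. At the logarithmic scale, rare transitions produce a continuum of minimax exponents determined by the geometry of the support. Inside that window, no single set of kernel weights is optimal, while smoothing separately for each state is optimal up to logarithms.

\appendix

\section{Proof roadmap and auxiliary notation}\label{app:aux}

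This appendix collects the geometry and relates drift error to density error. Appendices~\ref{app:upper} and~\ref{app:lower} prove the upper and lower bounds. Appendix~\ref{app:exp} computes the exponents, and Appendix~\ref{app:weights} treats design-weighted estimators.

Throughout, $\sigma\le\sigma_0\le1$, and $\sigma_0$ is decreased when needed. We write $\Ball(z,t)$ for an open ball and $\Hel^2(q,q')=\int(\sqrt q-\sqrt{q'})^2\le\KL(q\|q')$. We often use the identities $\gamma(2-\theta)=\theta$ and $2+d/\beta=2/\theta$.

Fix a closed cube $Q$ in the interior of $B$, and a smooth probability density $b$ with compact support in $B\setminus Q$. Set
\begin{equation}\label{eq:L0}
L_0:=\max\big\{4^d|B|^{-2},\ 4\|b\|_{C^\beta}/|B|\big\}.
\end{equation}
Assumption~\ref{ass:comp} then gives $v<4^{-d}|B|$.

We use four standard facts.
\begin{enumerate}
\item[(F1)] A $C^\beta$ ball on a bounded convex open subset of $\R^d$ has sup-norm $\eps$-packing number at most $\exp(C\eps^{-d/\beta})$ for $\eps\le1$ \cite[Theorem 2.7.1]{VW}.
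\item[(F2)] Let $P_\omega$, $\omega\in\{\pm1\}^k$, be laws within total variation $1/2$ whenever the indices differ in one coordinate. Then every estimator of $\omega$ has worst-case expected Hamming error at least $k/4$ \cite[Theorem 2.12]{Tsy}.
\item[(F3)] A convex $1$-Lipschitz function of independent $[0,1]$-valued variables has variance at most one \cite[Theorem 3.17]{BLM}.
\item[(F4)] As $x$ ranges over a linear subspace of $\R^J$ of dimension at most $k$, where $1\le k\le J$, the set $\{j:x_j>0\}$ takes at most $\sum_{i\le k}\binom Ji\le(eJ/k)^k$ values. This is Sauer's lemma for homogeneous half-spaces; see \cite[Section 2.6]{VW}.
\end{enumerate}

\subsection{Geometry of the support}

Let $\bar z$ denote the projection of $z$ onto $B$.

\begin{lemma}\label{lem:geom}
\begin{enumerate}
\item[(i)] If $y\in B$ and $t\le D_B$, then $|B\cap\Ball(y,t)|\ge(t/D_B)^d|B|$.
\item[(ii)] The function $r$ is well defined and $1$-Lipschitz, and $r\le\delta+D\le\delta+D_B$. For each $t\ge0$ there is a point $z$ with $\delta(z)=t$ and $r(z)\ge t+D_-$.
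\item[(iii)] For some $c_1>0$ and all $z$, the set $\{y\in B:\delta(z)+c_1\le|y-z|\le r(z)\}$ has volume at least $|B|/2$.
\item[(iv)] Fix $z_*\in B$ with $r(z_*)=D$. Then $\langle y-z_*,y'-z_*\rangle\ge D_B^2/16$ for all $y,y'\in S_{z_*}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), shrink $B$ toward $y$ by the factor $t/D_B$.

By (i) and connectedness, $t\mapsto|\{y\in B:|y-z|>t\}|$ decreases strictly and continuously from $|B|$ to zero on $[\delta(z),\max_{y\in B}|y-z|]$. So $r$ is well defined. The triangle inequality makes it $1$-Lipschitz, whence $r(z)\le r(\bar z)+\delta(z)\le D+\delta(z)$. Take $y_0,y_1\in B$ at distance $D_B$, and let $z=y_0+t(y_0-y_1)/D_B$. Then $\delta(z)=t$. The set $B\cap\Ball(y_1,D_B-D_-)$ has volume at least $v$, and its points are farther than $t+D_-$ from $z$. This proves (ii).

By convexity, $\{y\in B:|y-z|\le\delta(z)+c_1\}$ lies in a slab of width $2c_1$. For small $c_1$ its volume is at most $|B|/4$. Since $v\le|B|/4$, (iii) follows.

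Finally $D\ge D_-\ge3D_B/4$, so $2\langle y-z_*,y'-z_*\rangle\ge2D^2-D_B^2\ge D_B^2/8$.
\end{proof}

For $d=1$ and $z\in B$, the set $\{y\in B:|y-z|>|B|-v\}$ has length at most $v$. Hence $D=D_-$ in that case.

Put $B^+:=\{z:\delta(z)\le5D_B\}$. We have
\begin{equation}\label{eq:far}
r^2-\delta^2\le(\delta+D_B)^2-\delta^2\le\delta^2/2\qquad\text{outside }B^+ .
\end{equation}
The expression defining $\Psi_M$ is therefore at most $n^{-\theta}$ outside $B^+$, and it is at least $n^{-\theta}$ on $B$. So $\Psi_M\ge n^{-\theta}$, and the supremum is attained in $B^+$. Likewise, the minima in \eqref{eq:e} and \eqref{eq:ew} are attained in $B^+$ and are at most $\theta$.

\subsection{From drifts to densities}

Fix $\xi$, and let $W$ be Wiener measure on $[s,T]$ started at $\xi$. For an a.e.\ positive probability density $g$, let $P^g$ be $W$ reweighted by a function of $X_T$ so that $Z$ has density $g$. Put
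\[
\Phi^g(t,x):=\E_W[dP^g/dW\mid X_t=x],\qquad a^g:=\nabla_x\log\Phi^g .
\]
The function $\Phi^g$ is a Gaussian convolution, smooth and positive for $s<t<T$, and it is linear in $g$. For $g=\phi_\sigma(\cdot-y)$, the law $P^g$ is the Brownian bridge to $y$, and $\Phi^g=(\Delta/(u-t))^{d/2}F(t,\xi,x,y)$. Hence the true conditional law of the path is $P^q$, and $a^*=a^q$, where $q=q_\nu(\cdot\mid\xi)$.

\begin{lemma}\label{lem:transfer}
\begin{enumerate}
\item[(i)] $\cL_\nu(a^g;\xi)=\KL\big(q_\nu(\cdot\mid\xi)\,\|\,g\big)$.
\item[(ii)] For every measurable drift $a$ and all $\nu,\nu'\in\fP$,
\[
\cL_\nu(a;\xi)+\cL_{\nu'}(a;\xi)\ge\tfrac12\Hel^2\big(q_\nu(\cdot\mid\xi),q_{\nu'}(\cdot\mid\xi)\big).
\]
\item[(iii)] Let $\hat q_\Gamma(\cdot\mid\xi):=\sum_m\Gamma_m(\xi)\phi_\sigma(\cdot-Y^m)$. If this function is nonnegative, then $\cL_\nu(\hat a_\Gamma;\xi)=\KL\big(q_\nu(\cdot\mid\xi)\,\|\,\hat q_\Gamma(\cdot\mid\xi)\big)$. Otherwise $\cL_\nu(\hat a_\Gamma;\xi)=\infty$.
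\end{enumerate}
\end{lemma}

\begin{proof}
Write $P=P^q$, which is equivalent to $W$. If $\int|a|^2dt<\infty$ a.s., put $\mathcal Z^a:=\exp(\int a\cdot dX-\frac12\int|a|^2dt)$, so that $\E_W\mathcal Z^a\le1$. It\^o's formula for the positive martingale $\Phi^g(t,X_t)$ gives $\mathcal Z^{a^g}=dP^g/dW$. By Girsanov's theorem, with $\widetilde W$ a Brownian motion under $P$,
\[
\log(\mathcal Z^{a^*}/\mathcal Z^a)=\int(a^*-a)\cdot d\widetilde W+\tfrac12\int|a-a^*|^2dt .
\]
Whenever the loss is finite, we obtain
\begin{equation}\label{eq:gir}
\cL_\nu(a;\xi)=\E_P\log(\mathcal Z^{a^*}/\mathcal Z^a).
\end{equation}

(i) If the loss is finite, \eqref{eq:gir} equals $\KL(P\|P^g)=\KL(q\|g)$. In general, stop when $\int|a^g-a^*|^2dt$ reaches $k$. Data processing and monotone convergence as $k\to\infty$ give $\cL_\nu(a^g;\xi)\le\KL(P\|P^g)$. This settles the infinite case.

(ii) We may assume that both losses are finite. Let $\widehat P$ be the probability measure proportional to $\mathcal Z^aW$. By \eqref{eq:gir} and $\E_W\mathcal Z^a\le1$,
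\[
\cL_\nu(a;\xi)\ge\KL(P\|\widehat P)\ge\Hel^2(P,\widehat P).
\]
The same holds for $\nu'$. Apply the triangle inequality for $\Hel$, and then data processing.

(iii) If $\hat q_\Gamma\ge0$, it is positive a.e.\ by analyticity, and $\hat a_\Gamma=a^{\hat q_\Gamma}$. Then (i) applies. Otherwise $G_t(x):=\sum_m\Gamma_m(\xi)F(t,\xi,x,Y^m)$ takes both signs for $t=T$, and hence for all $t$ near $T$. For such $t$, choose two balls of equal radius on which $G_t$ has opposite signs. On each of the parallel segments joining them, $G_t$ reaches zero, so $|\hat a_\Gamma|=|\nabla\log|G_t||$ is not integrable there. By Fubini's theorem, $\hat a_\Gamma(t,\cdot;\xi)$ is not locally square integrable. The drift $a^*$ is locally bounded and $X_t$ has a positive continuous density, so the loss is infinite.
\end{proof}

\section{Adaptive upper bound}\label{app:upper}

Let $\mathcal H_\beta$ consist of the functions $g:\operatorname{int}B\to[0,L]$ whose derivatives up to order $\ell_\beta$ are bounded by $L$, and whose derivatives of order $\ell_\beta$ have increments at most $L(1+D_B)(|\xi-\xi'|/D_B)^{\beta-\ell_\beta}$. For a fixed value of $\ell_\beta$, these sets are nested.

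Convexity gives $|z-y|^2\ge\delta(z)^2+|\bar z-y|^2$ for $y\in B$. Therefore $k_z(y)\le\phi_\sigma(\bar z-y)$, and
\[
\sigma^dk_z\le1\ \text{ on }B,\qquad \int_Bk_z\le1,\qquad g_z\in\mathcal H_\beta .
\]

\begin{lemma}[Dictionary]\label{lem:dict}
There is a probability measure $\Pi$, depending only on $(L,B)$, on a countable set of continuous functions $\operatorname{int}B\to(0,L+2]$, with the following property. For all $\beta>0$, $g\in\mathcal H_\beta$ and $\eps\in(0,1]$, some $\tilde g$ satisfies
\[
g+\eps/2\le\tilde g\le g+3\eps,\qquad \log(1/\Pi(\tilde g))\le C\eps^{-d/\beta}.
\]
\end{lemma}

\begin{proof}
For integers $\ell,i,k\ge0$, take the union of those $\mathcal H_\beta$ with $\ell_\beta=\ell$ whose $2^{-i}$-packing number is at most $e^k$. By nesting, the union obeys the same bound. Choose a maximal $2^{-i}$-separated subset, add $2^{1-i}$ to each member, and give each resulting function mass $2^{-\ell-i-k-3}e^{-k}$. The total mass is at most one, and we normalize it. Given $\beta$ and $\eps$, take $2^{-i}\in(\eps/2,\eps]$ and, by (F1), $k=\lceil C\eps^{-d/\beta}\rceil$.
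\end{proof}

\paragraph{Definition of the estimator.}
If $M\sigma^d<1$, set $\hat g_z\equiv L$. Otherwise put $a_0:=\sigma^d\min\{1,(2(L+2)|B|)^{-1}\}$. Using independent uniform variables, the same for all $z$, keep $X^m$ with probability $a_0k_z(Y^m)$ and replace it by a symbol $\dagger$ otherwise. The results are i.i.d.\ with law $\mathsf Q_{g_z}$. Here $\mathsf Q_g$ has density $a_0g$ on $B$ and mass $1-a_0\int g\ge1/2$ at $\dagger$.

For $m=0,\dots,M$, form the posterior mean of $g$ under the prior $\Pi$ from the first $m$ thinned observations. Let $\hat g_z$ be the average of these $M+1$ functions, further averaged over the uniform variables. It is jointly measurable and takes values in $(0,L+2]$. Finally set
\[
\hat q(z\mid\xi):=\frac{\lambda(z)\hat g_z(\xi)}{\tilde f(\xi)},\qquad \tilde f(\xi):=\int\lambda(z)\hat g_z(\xi)\,dz,\qquad \hat a(\cdot,\cdot;\xi):=a^{\hat q(\cdot\mid\xi)} .
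\]

Write $I(g,g'):=\int_B\big(g\log(g/g')-g+g'\big)$. It is nonnegative, convex in $g'$, and at most $\int_B(g-g')^2/g'$.

\begin{lemma}[Risk at one state]\label{lem:one}
If $g_z\ge\underline w\in[0,1]$ on $B$, then $\E I(g_z,\hat g_z)\le C\min\{n^{-\gamma},n^{-\theta}\underline w^{\theta-1}\}$.
\end{lemma}

\begin{proof}
If $M\sigma^d<1$, use $I(g_z,L)\le L|B|$. Otherwise write $g=g_z$. Separating the atom at $\dagger$ gives, for $0<g'\le L+2$,
\[
a_0I(g,g')\le\KL(\mathsf Q_g\|\mathsf Q_{g'})\le a_0I(g,g')+2a_0^2\Big(\int_B(g-g')\Big)^2 .
\]
The map $g'\mapsto\mathsf Q_{g'}$ is affine, so posterior means give the predictive laws. As in \cite{YB}, convexity and the chain rule yield, for every $\tilde g$ in the dictionary,
\[
\E\,\KL(\mathsf Q_g\|\mathsf Q_{\hat g_z})
\le\frac{\KL\big(\mathsf Q_g^{\otimes(M+1)}\,\big\|\,\int\mathsf Q_{g'}^{\otimes(M+1)}\Pi(dg')\big)}{M+1}
\le\KL(\mathsf Q_g\|\mathsf Q_{\tilde g})+\frac{\log(1/\Pi(\tilde g))}{M+1}.
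\]
Choose $\tilde g$ by Lemma~\ref{lem:dict} and divide by $a_0$. For every $\eps\in(0,1]$,
\[
\E I(g,\hat g_z)\le C\Big(\frac{\eps^2}{\underline w+\eps}+\frac{\eps^{-d/\beta}}n\Big).
\]
The choices $\eps=n^{-\gamma}$ and, if $\underline w>0$, $\eps=(\underline w/n)^{\theta/2}$ give the two bounds.
\end{proof}

\begin{proposition}\label{prop:upper}
The thinning estimator satisfies $\sup_{\nu\in\fP}\E_\nu\cL_\nu(\hat a)\le C\min\{n^{-\gamma},\sigma^{-d}\Psi_M(\sigma)\}$.
\end{proposition}

\begin{proof}
The joint density of $(X_s,Z)$ is $\lambda(z)g_z(\xi)$. By Lemma~\ref{lem:transfer}(i),
\begin{equation}\label{eq:integrate}
\cL_\nu(\hat a)\le\cL_\nu(\hat a)+I(f,\tilde f)=\int\lambda(z)I(g_z,\hat g_z)\,dz .
\end{equation}
Since $\int\lambda\le C$, Lemma~\ref{lem:one} gives the bound $Cn^{-\gamma}$. For the other bound we need floors for $g_z$.

Let $z\in B^+$. The shell $\{y\in B:r(z)<|y-z|\le r(z)+\sigma^2\}$ has volume at least $c\sigma^{2d}$. Indeed, either it is all of $S_z$, or $B$ has a point at distance $r(z)+\sigma^2/2$ from $z$ and Lemma~\ref{lem:geom}(i) applies. Since $p\le L$ and $Lv=f_{\min}$,
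\[
\int_{|y-z|\le r(z)+\sigma^2}p(\xi,y)\,dy\ge f_{\min}-L(v-c\sigma^{2d})=cL\sigma^{2d}.
\]
On this region $k_z\ge c\sigma^{-d}w(z)$, so $g_z\ge c\sigma^dw(z)$. Thus $B^+$ contributes at most $C\sigma^{-d}\Psi_M$ to the expectation of \eqref{eq:integrate}.

For $z\notin B^+$, \eqref{eq:far} gives $k_z\ge c\lambda(z)^{1/2}$ on $B$, and hence $g_z\ge c\lambda(z)^{1/2}$. These points contribute at most $Cn^{-\theta}\int\lambda^{1/2}\le C\Psi_M$.
\end{proof}

For Remark~\ref{rem:floor}, integrate $k_z$ over $B\cap\Ball(\bar z,\sigma/(1+\delta(z)/\sigma))$, where it is at least $c\sigma^{-d}$. This gives $g_z\ge cp_{\min}(1+\delta(z)/\sigma)^{-d}$. Lemma~\ref{lem:one} and \eqref{eq:integrate} then bound the risk by $C(p_{\min})n^{-\theta}$.

\section{Minimax lower bounds}\label{app:lower}

\subsection{A hypercube of rare transitions}

Fix $\psi\in C_c^\infty((0,1)^d)$ with $|\psi|\le1$, $\int\psi=0$, and $\psi=1$ on a small cube $U$. Given $0<\eps\le\mu\le1$, divide $Q$ into $J=\lceil\eps^{-1/\beta}\rceil^d$ cubes $o_j+h[0,1]^d$. Then $h\asymp\eps^{1/\beta}$. Put $\psi_j(\xi):=\psi((\xi-o_j)/h)$.

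Let $S\subset B$ have volume $v$. Let $\zeta_1,\dots,\zeta_N$ take values in $\{-1,0,1\}$, and suppose that the sets $\{\zeta_k\ne0\}$ are disjoint subsets of $B\setminus S$ of volume at most $\sigma^d$. For $\omega\in\{\pm1\}^{J\times N}$, define on $B\times B$
\begin{equation}\label{eq:cube}
p_\omega(\xi,y):=L\one_S(y)+c_2\sum_k\Big(2\mu|\zeta_k(y)|+\eps\zeta_k(y)\sum_j\omega_{jk}\psi_j(\xi)\Big)+m_0\,b(\xi)\frac{\one_{B\setminus S}(y)}{|B\setminus S|}.
\end{equation}
The constant $m_0:=1-f_{\min}|B|-2c_2\mu|B|\sum_k\int|\zeta_k|$ makes the total mass one. The last term vanishes for $\xi\in Q$. We write $q_\omega$ and $\cL_\omega$ for the corresponding conditional densities and losses.

\begin{lemma}\label{lem:cube}
For a sufficiently small constant $c_2$, all the laws \eqref{eq:cube} belong to $\fP$. If $\eps\le(\mu/n)^{\theta/2}$, the sample laws of neighboring vertices are within total variation $1/2$. If in addition, for all $j$, all $\xi\in o_j+hU$ and all $\omega,\omega'$,
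\begin{equation}\label{eq:sep}
\Hel^2\big(q_\omega(\cdot\mid\xi),q_{\omega'}(\cdot\mid\xi)\big)\ge\Upsilon\,\#\{k:\omega_{jk}\ne\omega'_{jk}\},
\end{equation}
then $\fK_M(\sigma)\ge cN\Upsilon$.
\end{lemma}

\begin{proof}
For small $c_2$ we have $m_0\in[0,1]$, so $p_\omega\ge0$. The marginal is at least $Lv=f_{\min}$. For $y\in S$, the function $p_\omega(\cdot,y)$ is the constant $L$. For $y\notin S$, its norm is at most $Cc_2+\|b\|_{C^\beta}/|B\setminus S|\le Cc_2+L/3\le L$.

Where $\zeta_k\ne0$ we have $p_\omega\ge c_2\mu$. Neighbors thus have $\chi^2$ divergence at most $4c_2\eps^2h^d\sigma^d/\mu$. The relative entropy of the samples is at most $Cc_2n\eps^{2/\theta}/\mu\le1/2$, and Pinsker's inequality applies.

By Lemma~\ref{lem:transfer}(ii) and \eqref{eq:sep}, $\cL_\omega(a)+\cL_{\omega'}(a)\ge ch^d\Upsilon\operatorname{Ham}(\omega,\omega')$ for every $a$. If $\hat\omega$ minimizes $\omega'\mapsto\cL_{\omega'}(\hat a)$, then $2\cL_\omega(\hat a)\ge ch^d\Upsilon\operatorname{Ham}(\omega,\hat\omega)$. Use (F2) and $Jh^d=|Q|$.
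\end{proof}

When every $\zeta_k$ integrates to zero, the marginal $f$ does not depend on $\omega$, and it equals a constant $f_Q\asymp1$ on $Q$. This holds in both constructions of the next subsection.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:mainproof}

\paragraph{1. One rare site.}
Fix $z\in B^+$, and take $S=S_z$ and $N=1$. Let $A:=B\cap\Ball(\bar z,\sigma^2)$, so that $|A|\asymp\sigma^{2d}$. Choose $A'$ with $|A'|=|A|$ inside the set of Lemma~\ref{lem:geom}(iii). For small $\sigma$, the function $\zeta_1:=\one_A-\one_{A'}$ is admissible. Suppose that $\mu\ge w(z)$.

Put $O:=\Ball(z,\sigma^2)$, $V(y):=\int_O\phi_\sigma(z'-y)\,dz'$, and $\bar V:=\sigma^d\lambda(z)$. Uniformly in $y\in B$ and $z\in B^+$,
\[
V(y)\asymp\sigma^de^{-|y-z|^2/(2\sigma^2)}.
\]
Hence $V\le C\bar V$ on $B$ and $V\ge c\bar V$ on $A$. Also $V\le Cw(z)\bar V$ on $S$, and $V\le Ce^{-c_1^2/(2\sigma^2)}\bar V$ on $A'$. For $\xi\in Q$ we obtain
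\begin{equation}\label{eq:signal}
q_\omega(O\mid\xi)=\bar q+\tau\sum_j\omega_j\psi_j(\xi)\le C\mu\bar V,
\qquad \tau:=\frac{c_2\eps}{f_Q}\int V\zeta_1\asymp\eps\sigma^{2d}\bar V,
\end{equation}
where $\bar q$ depends on neither $\omega$ nor $\xi$. For $x,x'\ge0$ we have $(\sqrt x-\sqrt{x'})^2\ge(x-x')^2/\big(4(x+|x-x'|)\big)$. So, for any probability law $q'$ and any $\xi\in Q$,
\begin{equation}\label{eq:key}
|q'(O)-q_\omega(O\mid\xi)|\ge\frac\tau2
\quad\Longrightarrow\quad
\Hel^2\big(q',q_\omega(\cdot\mid\xi)\big)\ge\Upsilon_z:=c\,\sigma^{5d}\lambda(z)\frac{\eps^2}\mu .
\end{equation}
In particular, \eqref{eq:sep} holds with $\Upsilon=\Upsilon_z$.

Take $\mu=\max\{w(z),n^{-\gamma}\}$ and $\eps=(\mu/n)^{\theta/2}$. Then $\eps\le\mu$ and $\eps^2/\mu=\min\{n^{-\gamma},n^{-\theta}w(z)^{\theta-1}\}$. Lemma~\ref{lem:cube}, maximized over $z\in B^+$, gives
\begin{equation}\label{eq:lower1}
\fK_M(\sigma)\ge c\,\sigma^{5d}\Psi_M(\sigma).
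\end{equation}

\paragraph{2. Many rare sites.}
Suppose that $\sigma^{-2}\ge\kappa\log M$ with $\kappa>\kappa_*$. Take $S=S_{z_*}$ and $\eps=\mu=n^{-\gamma}$, so that $\eps=(\mu/n)^{\theta/2}$. Choose $D'<D''<D$ with $\kappa D'^2/2=\gamma$, and fix a cube $Q'\subset B\cap\Ball(z_*,D-D'')$. Since $n\le M$, on $Q'$ we have
\[
L\,\phi_\sigma*\one_S\le C\sigma^{-d}e^{-D''^2/(2\sigma^2)}\le Ce^{-D'^2/(2\sigma^2)}\le CM^{-\gamma}\le C\mu .
\]

Let $\zeta$ equal $1$ and $-1$ on the two halves of $[0,1]^d$, and zero elsewhere. The function $\tilde\zeta:=\phi_1*\zeta$ is continuous, is not identically zero, and has Gaussian decay. Choose a ball $O_0$ and $c_3>0$ with $|\tilde\zeta|\ge2c_3$ on $O_0$. Choose $N_0$ so large that the translates of $O_0\cup[0,1]^d$ by $N_0\mathbb Z^d$ are disjoint, and
\[
\sum_{l\in\mathbb Z^d\setminus\{0\}}|\tilde\zeta(x+N_0l)|\le c_3\qquad\text{for }x\in O_0 .
\]
There are $N\asymp\sigma^{-d}$ points $y_k\in\sigma N_0\mathbb Z^d$ with $y_k+\sigma(O_0\cup[0,1]^d)\subset Q'$. Put $\zeta_k(y):=\zeta((y-y_k)/\sigma)$.

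Let $\xi\in o_j+hU$ and $\omega_{jk}\ne\omega'_{jk}$. On $y_k+\sigma O_0$, both conditional densities are at most $C\mu$, and they differ by at least $2c_2c_3\eps/f_Q\ge c\mu$. These balls are disjoint, so \eqref{eq:sep} holds with $\Upsilon=c\mu\sigma^d$. Lemma~\ref{lem:cube} gives $\fK_M(\sigma)\ge cn^{-\gamma}$.

\paragraph{3. Conclusion.}
Step 2 and Proposition~\ref{prop:upper} prove (ii). If $\sigma^{-2}\ge2\kappa_*\log M$, then $w(z_*)\le n^{-\gamma}$, so $\Psi_M=n^{-\gamma}$ and (i) follows from (ii). Otherwise $\sigma^{-2}\le C\Lambda$, and (i) follows from \eqref{eq:lower1} and Proposition~\ref{prop:upper}. \qed

\subsection{Proof of Proposition~\ref{prop:uniform}}

Let $\rho\le\operatorname{dist}(Q,\partial B)$. Use \eqref{eq:cube} with $S=S_{z_*}$, $N=1$ and $\zeta_1=\one_A$, where $A=B\cap\Ball(z_*,\sigma^2)$. Put $G(y):=e^{-|y-z_*|^2/(2\sigma^2)}$ and
\[
\mu:=\frac{L\int_SG}{c_2\int_AG}\le C\sigma^{-2d}e^{-D^2/(2\sigma^2)}\le1,\qquad \eps:=\min\{\mu,(\mu/M)^{\theta/2}\}.
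\]
Consider two vertices that differ only in $\omega_1$. By Lemma~\ref{lem:cube}, their sample laws are within total variation $1/2$.

Take $\xi\in o_1+hU$ and $x:=\xi+(1-\eta/\Delta)(z_*-\xi)\in B$. As a function of $y$, $F(T,\xi,x,y)$ is proportional to $G$. The ratio in \eqref{eq:drift} is therefore a convex combination of the $G$-weighted barycenters $y_A$ of $A$ and $y_S$ of $S$. The coefficient of $y_A$ is $(2\pm\eps/\mu)/(3\pm\eps/\mu)$, and these two values differ by at least $2\eps/(9\mu)$.

Averaging Lemma~\ref{lem:geom}(iv) gives $|y_S-z_*|\ge D_B/4$, while $|y_A-z_*|\le\sigma^2$. The two drifts thus differ by at least
\[
\frac{c\,\eps}{\eta\mu}=\frac c\eta\min\{1,M^{-\theta/2}\mu^{\theta/2-1}\}.
\]
Fact (F2) with $k=1$ gives the stated bound. If $\sigma^{-2}\ge\kappa\log M$ with $\kappa>\kappa_*$, then $\sigma^{2d}e^{D^2/(2\sigma^2)}\ge cM^\gamma$, and the bound is at least $c/\eta$. Finally $|a^*|\le2R/\eta$ on the query set. \qed

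\section{Computation of the exponents}\label{app:exp}

\begin{proof}[Proof of Corollary~\ref{cor:phase}]
We have $n=M^{1+o(1)}$. Uniformly on $B^+$, $\lambda=M^{-\alpha+o(1)}$ and $w=M^{-\chi+o(1)}$. Theorem~\ref{thm:main}(i) gives the exponent \eqref{eq:e}. It is continuous in $\kappa$ because $B^+$ is compact, and $e(0)=\theta$.

Let $x=\kappa D^2/2>0$ and $\delta(z)=tD$. Since $r\le\delta+D$, the objective in \eqref{eq:e} is at least
\[
xt^2+\max\{\gamma,\ \theta-(1-\theta)x(1+2t)\}.
\]
This function of $t\ge0$ is convex. Its two branches meet at $x(1+2t)=\gamma$, and the second branch is minimized at $t=1-\theta$. The minimizer is therefore $t=\min\{1-\theta,(\gamma/x-1)_+/2\}$, and substitution gives $\mathsf E(x)$. The same calculation at the points supplied by Lemma~\ref{lem:geom}(ii) gives $e(\kappa)\le\mathsf E(\kappa D_-^2/2)$.

These two bounds imply $\gamma<e<\theta$ on $(0,\kappa_*)$. For $\kappa\ge\kappa_*$, the objective equals $\gamma$ at $z_*$.
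\end{proof}

\begin{lemma}[Strict gap]\label{lem:gap}
If $0<\kappa<\kappa_*$, then $e_\Gamma(\kappa)<e(\kappa)$, and every minimizer in \eqref{eq:ew} has $\alpha(z)>0$.
\end{lemma}

\begin{proof}
On $B$, the objective in \eqref{eq:e} is minimized at $z_*$, with value $\theta-(1-\theta)\kappa D^2/2>\gamma$. Fix $y'\in S_{z_*}$ and put $z_t:=z_*+t(z_*-y')$ for $t>0$. By Lemma~\ref{lem:geom}(iv), $|z_t-y|^2>D^2+tD_B^2/8$ for all $y\in S_{z_*}$. Hence
\[
r(z_t)^2\ge D^2+tD_B^2/8,\qquad \delta(z_t)^2\le t^2D_B^2 .
\]
For small $t$, the objective is strictly smaller at $z_t$ than at $z_*$. So every minimizer in \eqref{eq:e} has $\alpha>0$. At such a point, both terms in \eqref{eq:ew} are strictly smaller than the corresponding terms in \eqref{eq:e}. This gives $e_\Gamma<e$. The two objectives agree where $\alpha=0$, which proves the last claim.
\end{proof}

\section{Lower bound for design-weighted estimators}\label{app:weights}

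We prove Theorem~\ref{thm:weights}. A weight matrix with many large singular values passes on too much noise from the common transitions. A matrix with few cannot follow the rare transition.

\paragraph{1. The prior.}
Let $z\in B^+$ minimize \eqref{eq:ew}, and abbreviate $e_\Gamma=e_\Gamma(\kappa)\le\theta$, $\alpha=\alpha(z)$ and $\chi=\chi(z)$. By Lemma~\ref{lem:gap}, $\alpha>0$. Use the one-site construction of Appendix~\ref{app:mainproof} with
\[
\eps:=M^{-\iota},\qquad \iota:=(1-e_\Gamma)\beta/d,\qquad \mu:=\max\{w(z),\eps\}.
\]
The two inequalities $e_\Gamma\ge\gamma+(1-\gamma)\alpha$ and $e_\Gamma\ge\theta+(1-\theta)(\alpha-\chi)$ are equivalent to $e_\Gamma\ge\alpha+\iota$ and $e_\Gamma\ge\alpha+2\iota-\chi$, respectively. One of them is an equality. Consequently
\begin{equation}\label{eq:balance}
\frac JM\asymp M^{-e_\Gamma},\qquad \Upsilon_z=M^{-e_\Gamma+o(1)},\qquad \frac{J\mu}{M\eps^2}=M^{-\alpha+o(1)} .
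\end{equation}

Draw $\omega$ uniformly from $\{\pm1\}^J$, and then draw the data from $p_\omega$. The design $(X^m)_{m\le M}$ is independent of $\omega$. Fix $x\in U$ and put $\xi_j:=o_j+hx$. We claim that each candidate $\hat a\in\mathcal A_M$ satisfies
\begin{equation}\label{eq:claim}
\frac1J\sum_j\cL_\omega(\hat a;\xi_j)\ge c\min\{J/M,\Upsilon_z\}
\end{equation}
with probability at least $1-M^{-c}$, for all large $M$, uniformly in $x$ and in the candidate.

Consider first the zero drift. The $j$th loss depends only on $\omega_j$. By Lemma~\ref{lem:transfer}(ii) and \eqref{eq:key}, it is at least $\Upsilon_z/4$ for one of the two signs. Hoeffding's inequality gives \eqref{eq:claim}.

For $\hat a_\Gamma$, condition on the design and let $\Gamma$ be the $J\times M$ matrix $(\Gamma_m(\xi_j))$. Call a singular value \emph{large} if it exceeds $s_0:=\sqrt{J/M}/40$.

\paragraph{2. More than $J/100$ large singular values.}
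Let $O'$ be a half-space that bisects $S$ in volume, and put $V'(y):=\int_{O'}\phi_\sigma(z'-y)\,dz'$. For small $\sigma$, each of $S\cap\{V'\ge3/4\}$ and $S\cap\{V'\le1/4\}$ has volume at least $v/4$. For every $\xi\in B$, the conditional density of $X_u$ is at least $|B|^{-1}$ on $S$. So, given $\omega$ and the design, the coordinates of $\mathbf V':=(V'(Y^m))_m$ are independent, lie in $[0,1]$, and have variance at least $c$.

Lemma~\ref{lem:transfer}(iii) and Pinsker's inequality give
\[
\sum_j\cL_\omega(\hat a_\Gamma;\xi_j)\ge2\sum_j\big((\Gamma\mathbf V')_j-q_\omega(O'\mid\xi_j)\big)^2\ge2s_0^2\,\Xi^2,
\qquad \Xi:=|\mathsf P\mathbf V'-\mathbf b| .
\]
Here $\mathsf P$ projects onto the right singular vectors with large singular values. The vector $\mathbf b$ depends only on $\omega$ and the design, and the last inequality follows from the singular value decomposition. Conditionally, $\E\Xi^2\ge c\operatorname{rank}\mathsf P\ge cJ$, and $\operatorname{Var}\Xi\le1$ by (F3). Chebyshev's inequality gives $\Xi^2\ge cJ$ with probability at least $1-C/J$. This proves \eqref{eq:claim} in this case.

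\paragraph{3. At most $J/100$ large singular values.}
Write $\Gamma=\Gamma'+\Gamma''$, where $\operatorname{rank}\Gamma'\le J/100$ and $\|\Gamma''\|_{\rm op}\le s_0$. Condition also on the responses $Y^m$ with $X^m\notin Q$. Their law does not involve $\omega$, so $\omega$ remains uniform.

By \eqref{eq:signal}, the vector $\mathbf V:=(V(Y^m))_m$ decomposes as $\mathbf V=\mathbf V^0+\tau\mathbf s+\mathbf e$, as follows.
\begin{itemize}
\item If $X^m\notin Q$, then $\mathbf V^0_m=V(Y^m)$ and $\mathbf s_m=\mathbf e_m=0$.
\item If $X^m\in Q$, then $\mathbf V_m^0=\bar q$ and $\mathbf s_m=\sum_j\omega_j\psi_j(X^m)\in[-1,1]$. Given $\omega$, the $\mathbf e_m$ are independent and centered, with variance at most $C\mu\bar V^2$.
\end{itemize}
Therefore
\[
\frac{\Gamma\mathbf V-\bar q\one}\tau=\mathbf u+\mathbf r,\qquad \mathbf r:=\Gamma''\mathbf s+\frac{\Gamma''\mathbf e}\tau,
\]
where $\mathbf u$ lies in the space $\mathcal U$ spanned by the range of $\Gamma'$ and the vector $\Gamma''\mathbf V^0-\bar q\one$. This space is fixed by our conditioning, and its dimension is at most $J/50$ for large $M$.

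We have $|\Gamma''\mathbf s|\le\sqrt J/40$. By \eqref{eq:signal} and \eqref{eq:balance},
\[
\frac{\E|\Gamma''\mathbf e|^2}{\tau^2}\le\frac{CJs_0^2\mu}{\eps^2\sigma^{4d}}=JM^{-\alpha+o(1)} .
\]
With probability at least $1-M^{-\alpha/2}$, it follows that $|\mathbf r|\le\sqrt J/20$. On this event, at most $J/100$ coordinates of $\mathbf r$ have size $1/2$ or more.

Now $\hat q_\Gamma(O\mid\xi_j)=(\Gamma\mathbf V)_j$ and $q_\omega(O\mid\xi_j)=\bar q+\tau\omega_j$. Call $j$ \emph{bad} if these differ by at least $\tau/2$. Suppose that $|\mathbf r|\le\sqrt J/20$ and that at most $J/100$ indices are bad. Then $|\mathbf u_j-\omega_j|<1$ for all but $J/50$ indices. So $\omega$ is within Hamming distance $J/50$ of the sign pattern of a vector in $\mathcal U$. By (F4), this has probability at most
\[
2^{-J}(50e)^{J/50}(50e)^{J/50}\le e^{-J/3}.
\]
Hence, with probability at least $1-M^{-\alpha/2}-e^{-J/3}$, more than $J/100$ indices are bad. By Lemma~\ref{lem:transfer}(iii) and \eqref{eq:key}, each bad index has loss at least $\Upsilon_z$. This proves \eqref{eq:claim}.

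\paragraph{4. Oracle selection.}
There are $M^{o(1)}$ candidates. For each $x\in U$, a union bound shows that \eqref{eq:claim} holds for all of them with probability at least $1/2$. Thus
\[
\E\min_{\hat a\in\mathcal A_M}\cL_\omega(\hat a)
\ge f_{\min}h^d\int_U\E\min_{\hat a\in\mathcal A_M}\sum_j\cL_\omega(\hat a;o_j+hx)\,dx
\ge c\min\{J/M,\Upsilon_z\}.
\]
By \eqref{eq:balance}, the right side is $M^{-e_\Gamma-o(1)}$. The supremum over $\fP$ dominates the average over $\omega$, and Lemma~\ref{lem:gap} gives $e_\Gamma(\kappa)<e(\kappa)$. \qed

\end{document}
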